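# Admissible Polling Periods for Round-Robin Distributed Estimation with $H_\infty$ Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how slowly a network of observers can poll by the Round-Robin rule when each node applies one constant gain to all the samples it holds. Polls are equally spaced, whole estimates are exchanged, and the plant has no eigenvalues on the imaginary axis. On an acyclic graph, arbitrarily slow polling is possible if and only if every node that cannot detect the plant has $p\ge1$ neighbours and observes at least $2\lfloor p/2\rfloor$ modes. For a node of such a graph with no measurements, and a nonderogatory $n$-state plant with real spectrum, the limit for $1\ll p\ll n$ is one bit of plant entropy per state per poll. On any directed graph satisfying the necessary detectability condition, a number of auxiliary states that is independent of the period removes the limit.

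## 1 Introduction

A sensor that sees only part of an unstable process depends on its neighbours to keep its estimation error bounded. How often it must hear from them is a basic design question for a network of observers.

Ugrinovskii and Fridman [1, 2] combined the $H_\infty$ consensus filters of [3] with the Round-Robin analysis of [4]. Each of their nodes polls one neighbour at a time and holds the sample until that neighbour's next turn. Its gain does not switch with the neighbour. They obtained sufficient conditions in the form of linear matrix inequalities (LMIs).

Later results on the sampling period concern other architectures. A sufficient bound for aperiodic sampling is given in [5]. The feasible periods of a leader-following observer with a scalar coupling gain are characterized in [6]. Bertollo et al. [7] showed that every period is feasible if a node reads all its neighbours at once and has a separate gain for each. Like the discrete-time design of [8], their construction selects what to use from each neighbour. The protocol of [1] does not allow this.

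The objective here is to find the limits of that protocol itself, over all choices of its gains. We assume equally spaced polls, exchange of whole estimates, and a plant without imaginary-axis eigenvalues. We ask for convergence with a finite $H_\infty$ consensus level, which we do not optimize.

The first contribution is a necessary and sufficient condition for arbitrarily slow polling on acyclic graphs. It compares two integers at each node that cannot detect the plant: the in-degree and the number of locally observable modes. The growth rates of the plant play no part.

The second contribution quantifies the limit when this condition fails. For a node without measurements and a nonderogatory sampled plant, we give necessary and sufficient bounds whose gap is independent of the plant. They yield the one-bit law stated in the abstract. This law resembles the data-rate theorem [9], although nothing here is quantized. It permits periods that exceed those allowed by the LMIs of [1, 2] by an unbounded factor.

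The third contribution concerns arbitrary directed graphs. With auxiliary states, as used for time-invariant networks in [10, 11], the non-switching protocol works for every period under the necessary detectability condition alone. Thus the simultaneous readings and separate gains of [7] are not needed for convergence.

The starting point is that the held samples form a moving sum, which vanishes at the harmonics of the polling cycle. At these frequencies the coupling gain cannot change a node's characteristic polynomial. The same kind of observation underlies the known limitation of delayed feedback control [12]. To show that this is essentially the only obstruction, we use the Brasch–Pearson theorem [13] and determinantal representations of smooth plane curves [14].

Section 2 sets up the problem, Section 3 states the results, and Section 4 lists what remains open. The longer proofs are in the Appendix.

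**Notation.** The symbol $\zeta$ denotes both a complex variable and the unit delay, $(\zeta v)(k)=v(k-1)$. We put $\phi_p(\zeta)=1+\zeta+\dots+\zeta^{p-1}$ and $\phi_0=0$. The set of $p$-th roots of unity other than $1$ is $\Omega_p$. A real polynomial is *stable* if it equals $1$ at $\zeta=0$ and has no zeros in $|\zeta|\le1$. A matrix is *nonderogatory* if it has one Jordan block per eigenvalue. Eigenvalues are counted with multiplicity.

## 2 The problem formulation

### 2.1 Graph theory

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$ without self-loops. An edge $(j,i)$ carries information from $j$ to $i$. Node $i$ has the neighbour set $\mathcal V_i$ and the in-degree $p_i=|\mathcal V_i|$. At step $k$ it polls the neighbour $j_i(k)$. The sequence $j_i(\cdot)$ has period $p_i$ and runs through $\mathcal V_i$ in an arbitrary fixed order.

### 2.2 Distributed estimation with $H_\infty$ consensus

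The plant and the measurements are

$$\dot x=Ax+B_2w,\qquad y_i=C_ix+D_{2i}w+\bar D_{2i}v_i,\qquad x\in\mathbf R^n .$$

**Throughout, $A$ has no eigenvalues on the imaginary axis.** Let $r_i$ be the rank of the observability matrix of $(A,C_i)$.

Polls occur at the times $t_k=kh$, and we call $h$ the period. For $t\in[t_k,t_{k+1})$ the observers are

$$\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+K_i\sum_{l=0}^{p_i-1}\big(\hat x_{j_i(k-l)}(t_{k-l})-\hat x_i(t_{k-l})\big).\tag{1}$$

This is the protocol of [1] with $H_i=I$. Our impossibility results hold for every $H_i$, since $H_i$ can be absorbed into $K_i$. Write $e_i=x-\hat x_i$, and let $\xi$ collect the disturbances.

**Definition 1.** The period $h>0$ is *admissible* if there are constant real gains $K_i,L_i$ such that:

(i) the undisturbed error system is exponentially stable;

(ii) for some finite $\gamma$, the observers started from zero satisfy

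$$\frac1N\int_0^\infty\sum_i\sum_{j\in\mathcal V_i}\|\hat x_j-\hat x_i\|^2dt\le\gamma^2\Big(\|x_0\|^2+\frac1N\|\xi\|_2^2\Big).$$

An exponentially stable periodic linear system has finite $L_2$ gain, so (ii) follows from (i).

## 3 The main results

Write $e_i(k)$ for $e_i(t_k)$, and put $d_i(k)=e_{j_i(k)}(k)-e_i(k)$. Integrating the undisturbed error equations over one period gives

$$e_i(k+1)=\Lambda_ie_i(k)+G_i\,\big(\phi_{p_i}(\zeta)d_i\big)(k),\tag{2}$$

where

$$\Lambda_i=e^{(A-L_iC_i)h},\qquad G_i=\int_0^he^{(A-L_iC_i)t}dt\;K_i .$$

Condition (i) is equivalent to exponential stability of (2). If $1$ is not an eigenvalue of $\Lambda_i$, the integral is invertible, so $G_i$ can be chosen freely.

When its neighbours have zero error, node $i$ converges exactly when

$$\chi_i(\zeta)=\det\big(I-\zeta\Lambda_i+\zeta\phi_{p_i}(\zeta)G_i\big)\tag{3}$$

is stable. We say that the node *tolerates* $h$ if some $K_i,L_i$ make $\chi_i$ stable. When discussing one node, we drop the index $i$ and write $\phi,\Omega$ for $\phi_p,\Omega_p$.

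**Lemma 1.** *(a) If $h$ is admissible, every node lying on no directed cycle tolerates $h$. If $\mathcal G$ is acyclic and every node tolerates $h$, then $h$ is admissible.*

*(b) If $p\ge2$, then for every $G$,*

$$\chi(\omega)=\det(I-\omega\Lambda),\qquad\omega\in\Omega .\tag{4}$$

*If $\chi$ is stable, these values have modulus less than $2^{np}$.*

*Proof.* System (2) is block triangular with respect to the strongly connected components of $\mathcal G$. A node on no cycle forms a diagonal block by itself, which gives (a). Identity (4) holds because $\phi(\omega)=0$. A stable $\chi$ has the form $\prod_{l=1}^{np}(1-z_l\zeta)$ with $|z_l|<1$, which gives the bound. ∎

**Theorem 1.** *Let $\mathcal G$ be acyclic. The following are equivalent.*

*(a) Every $h>0$ is admissible.*

*(b) The set of admissible periods is unbounded.*

*(c) Every node for which $(A,C_i)$ is not detectable satisfies*

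$$p_i\ge1\qquad\text{and}\qquad r_i\ge2\lfloor p_i/2\rfloor .$$

In particular, giving a node another neighbour can make slow polling impossible, even if that neighbour measures the whole state. The proof also shows what the observable modes are used for. When $h$ is large, $L_i$ must place an eigenvalue of $\Lambda_i$ near every point of $\Omega_{p_i}$, so that the local filter resonates with the polling cycle.

To find the limit when (c) fails, we need a converse to (4).

**Lemma 2.** *Let $p\ge2$ and $n\ge p-2$, and let $\Lambda\in\mathbf R^{n\times n}$ be nonderogatory. Suppose a stable polynomial $\chi_0$ satisfies*

$$\chi_0(\omega)=\det(I-\omega\Lambda)\quad(\omega\in\Omega),\qquad\deg\chi_0\le np-(p-1)(p-2).$$

*Suppose also that $\chi_0$ has a real zero or has degree less than $np$. Then some real $G$ makes (3) stable.*

Let $\Lambda_u$ be the restriction of $e^{Ah}$ to the unobservable subspace of the node. Part (a) of the next theorem is elementary and serves as a benchmark.

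**Theorem 2.** *(a) Let $n=1$, $A=\mu>0$, $C=0$ and $p\ge2$. The node tolerates $h$ if and only if $e^{\mu h}<(p+1)/(p-1)$.*

*(b) Let $p=2$ and $r\le1$, and let $\Lambda_u$ be nonderogatory. The node tolerates $h$ if and only if*

$$\det(I+\Lambda_u)<4^n .$$

Theorems 1 and 2(b) determine all admissible periods of an acyclic network with in-degrees at most two, as long as the matrices $\Lambda_u$ are nonderogatory. Note that the modes share one bound. Even a stable mode that the node cannot observe relaxes the limit on the unstable ones.

Next consider a node with $C=0$ and any $p\ge2$, so that $\Lambda=e^{Ah}$. Define

$$\nu=\frac1p\inf\sum_l\theta_l ,$$

where the infimum is over finite families of weights $\theta_l\ge0$ and points $|z_l|<1$ such that

$$\sum_l\theta_l\log|1-\omega z_l|\ \ge\ \log|\det(I-\omega\Lambda)|,\qquad\omega\in\Omega .\tag{5}$$

This is a linear program in the weights, with $p-1$ constraints. Also define

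$$\mathcal H=\frac h{\ln2}\sum_{\mu\in\operatorname{spec}A}\max(\operatorname{Re}\mu,0),\qquad s_p=\frac{\ln p}{\ln(1/\sin(\pi/p))}\quad(p\ge3).$$

Thus $\mathcal H$ is the entropy of the plant in bits per poll. We have $s_p\ge1$, and $s_p\to1$ as $p\to\infty$.

**Theorem 3.** *Consider a node with $C=0$ and $p\ge2$.*

*(a) If it tolerates $h$, then $\nu\le n$.*

*(b) If $e^{Ah}$ is nonderogatory and $\nu\le n-5p$, then it tolerates $h$. This inequality holds whenever*

$$\mathcal H\le\Big(1-\frac1p\Big)n-5p .\tag{6}$$

*(c) Let $p\ge3$, and suppose each eigenvalue $\mu$ of $A$ is real or satisfies $|\operatorname{Re}\mu|\,ph\ge\ln2$. If the node tolerates $h$, then*

$$\mathcal H\le s_p\Big(1+\frac{\log_2(8p)}p\Big)n .\tag{7}$$

If $A$ is nonderogatory with real spectrum, both (6) and (7) apply for every $h$. The critical value of $\mathcal H/n$ then tends to $1$ as $p\to\infty$ and $n/p\to\infty$. This is the one-bit law. For a single Jordan block with eigenvalue $\mu>0$, the critical value of $\mu h$ tends to $\ln2$. For the scalar plant with the same eigenvalue it is only about $2/p$.

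**Remark 1.** On any graph, the LMIs of [1, 2] require $|\mu|p_ih<1$ for every unstable eigenvalue $\mu$ that is unobservable at node $i$. To see this, let $Av=\mu v$ and $C_iv=0$ with $v\ne0$. In the notation of [2, Eq. (18)], evaluate the Hermitian form of $\Xi_i$ at $(\mu v,v,0,\dots,0)$. The terms containing $X_i$ and $Z_i$ cancel. What remains is

$$(|\mu|^2\tau_i^2-e^{-2\alpha_i\tau_i})\,v^*R_iv$$

plus nonnegative terms, where $\tau_i=p_ih$. So $\Xi_i<0$ forces $|\mu|\tau_i<1$. For the Jordan block above, the true limit is asymptotically at least $p\ln2$ times larger than any period these LMIs can certify.

Theorem 1 does not extend to graphs with cycles.

**Example 1.** Let $A=\mu>0$ be scalar and put $\lambda=e^{\mu h}$. Nodes 1 and 2 measure $x$. Node 3 measures nothing, and polls node 2 at even steps and node 1 at odd steps. By Theorem 2(a), $h$ is admissible exactly when $\lambda<3$.

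Now add the edge $(3,2)$, so that a fully informed node listens to the uninformed one. Choose

$$g=1-(1+\lambda)^{-1/2},\qquad\Lambda_2=G_2=g,\qquad G_3=g\lambda .$$

Node 1 can be made to converge on its own, so set $e_1=0$. We have $e_2(k+1)=ge_3(k)$. With $\delta_l=e_3(2l)-ge_3(2l-1)$, equation (2) gives

$$e_3(2l+1)=\lambda(1-g)\delta_l,\qquad\delta_{l+1}=\lambda\big[(1+\lambda)(1-g)^2-1\big]\delta_l=0 .$$

Hence every period is now admissible.

The mechanism is that a polled link multiplies a signal by a periodic sequence. A cycle can therefore supply the time variation that the gains lack. Our last result uses this on an arbitrary graph.

By a network with $m$ *auxiliary states* we mean (1) with $(A,C_i)$ replaced by $(A\oplus(-I_m),\,C_i\oplus I_m)$. The added plant state is identically zero, so no new sensors are needed. The added observer states are transmitted with the estimates.

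Let $\mathcal U_i$ be the unstable part of the unobservable subspace of $(A,C_i)$. The standard necessary condition [7, 8, 10] is

$$\bigcap_{j\preceq i}\mathcal U_j=\{0\}\quad\text{for every }i,\tag{8}$$

where $j\preceq i$ means that $j=i$ or that a directed path leads from $j$ to $i$.

**Theorem 4.** *Let $\mathcal G$ and the polling orders be arbitrary. If (8) holds, there is an $m$, depending only on $n$ and $\mathcal G$, such that every $h>0$ is admissible with $m$ auxiliary states. If (8) fails, no period is admissible for any $m$.*

The gains in Theorem 4 depend on $h$ but are constant in time. For an acyclic graph satisfying (8), Theorem 1 gives the least possible $m$. It is the largest deficit $2\lfloor p_i/2\rfloor-r_i$ among the nodes that cannot detect the plant, or zero if no deficit is positive.

## 4 Conclusions

For equally spaced polls and plants without imaginary-axis eigenvalues, we have determined when non-switching gains limit the polling period of an acyclic network. We have also shown that auxiliary states remove the limit on every graph satisfying (8).

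Three questions remain open. We have not characterized the admissible periods of graphs with cycles when no auxiliary states are allowed. The sufficient condition in Theorem 3 says nothing when $n<5p$. Finally, our constructions may have large gains and small stability margins, and we have not determined the best consensus level $\gamma$ for a given period.

## 5 Appendix

We use two facts about real matrix exponentials.

**(E1)** If $X$ is real, the negative eigenvalues of $e^{Xh}$ come from conjugate pairs and so have even multiplicity. Hence $\det(I+e^{Xh})>0$ when $X$ has no imaginary-axis eigenvalues.

**(E2)** Let $F$ be real with simple eigenvalues, none in $(-\infty,-1]\cup\{0\}$. Form $F^+$ by appending, as diagonal blocks, one copy of each negative eigenvalue and any number of new distinct values in $(0,1)$. All appended modes are stable, and $F^+=e^{F_ch}$ for a real $F_c$ with simple eigenvalues. Indeed, a double eigenvalue $\lambda<0$ has the two logarithms $\ln|\lambda|\pm\mathrm i\pi$, and principal logarithms serve for the others.

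### 5.1 Proof of Theorem 1

Clearly (a) implies (b). By Lemma 1, the other implications can be checked node by node. A node with detectable $(A,C)$ tolerates every $h$, with $K=0$. So assume that $(A,C)$ is not detectable. If $p=0$, the node tolerates no period. If $p=1$, it tolerates every period, with $L=0$ and $G=\Lambda$. Let $p\ge2$.

*(b) implies (c).* For any $L$, the matrix $\Lambda$ is block triangular with diagonal blocks $\Lambda_u$ and $\Lambda_o$. Here $\Lambda_o$ is the exponential of a real $r\times r$ matrix. If the gains make $\chi$ stable, Lemma 1 gives

$$|\det(I-\omega\Lambda_o)|\le\frac{2^{np}}{|\det(I-\omega\Lambda_u)|},\qquad\omega\in\Omega .$$

As $h\to\infty$, each factor $|1-\omega e^{\mu h}|$ of the denominator tends to $1$ or to $\infty$, and at least one tends to $\infty$. So for large tolerated $h$, the matrix $\Lambda_o$ has an eigenvalue close to each point of $\Omega$. This gives $r\ge p-1$.

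If $p$ is even, the eigenvalue close to $-1$ comes from a nonreal exponent. The conjugate exponent gives a second eigenvalue close to $-1$, so $r\ge p$.

*(c) implies (a).* Fix $h$ and consider the system

$$e(k+1)=\Lambda_ue(k)+u(k),\qquad s=\phi(\zeta)e,\tag{9}$$

with state $(e(k),\dots,e(k-p+1))$ and output $s$. It is controllable with controllability index $p$.

It is also observable. An eigenvector with eigenvalue $\lambda\ne0$ has the form $(v,\lambda^{-1}v,\dots,\lambda^{1-p}v)$ with $\Lambda_uv=\lambda v$. Its output $\phi(1/\lambda)v$ is nonzero because $|\lambda|\ne1$. An eigenvector with eigenvalue $0$ has the form $(0,\dots,0,v)$ and has output $v$.

The Brasch–Pearson theorem [13] states that, for a controllable and observable system with controllability index $p$, a proper compensator of order $p-1$ can assign any real closed-loop characteristic polynomial. Choose

$$\eta(k+1)=F\eta(k)+Es(k),\qquad u=M\eta+Js$$

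so that the nonzero closed-loop eigenvalues are $\rho\omega$, $\omega\in\Omega$, where $0<\rho<1$. Put

$$\tilde\Lambda=\begin{bmatrix}\Lambda_u&M\\0&F\end{bmatrix},\qquad\tilde G=-\begin{bmatrix}J&0\\E&0\end{bmatrix}.$$

Eliminating the delayed copies of $e$ gives

$$\det\big(I-\zeta\tilde\Lambda+\zeta\phi(\zeta)\tilde G\big)=\phi(\rho\zeta).$$

Evaluating at $\zeta=\omega$, we obtain

$$\det(I-\omega F)=\frac{\phi(\rho\omega)}{\det(I-\omega\Lambda_u)},\qquad\omega\in\Omega .\tag{10}$$

The polynomial $\det(I-\zeta F)$ has degree at most $p-1$ and equals $1$ at $0$. By (10) it tends to $\phi$ as $\rho\to1$. Fix $\rho$ close to $1$. Then $F$ has simple eigenvalues, one near each point of $\Omega$, and none of them lies in $\{0,1\}\cup\operatorname{spec}\Lambda_u$.

If $p$ is odd, none of these eigenvalues is real. If $p$ is even, exactly one is real. It lies in $(-1,0)$, because $\det(I+F)>0$ by (10) and (E1).

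Since $r\ge2\lfloor p/2\rfloor$, fact (E2) extends $F$ to an $r\times r$ matrix $F^+=e^{F_ch}$ whose spectrum avoids that of $\Lambda_u$. Extend $\tilde\Lambda$ by the same decoupled modes, and extend $\tilde G$ by zeros. The determinant above remains stable.

Choose $L$ so that the observable block of $A-LC$ has the simple spectrum of $F_c$. Then $\Lambda$ and the extended $\tilde\Lambda$ are both similar over $\mathbf R$ to $\Lambda_u\oplus F^+$. Transporting $\tilde G$ by this similarity gives a $G$ that makes (3) stable. Since $1\notin\operatorname{spec}\Lambda$, it comes from a real $K$. ∎

### 5.2 Proof of Lemma 2

*Step 1: a plane curve.* Put $a(\zeta)=\det(I-\zeta\Lambda)$ and $\psi=\zeta\phi$. The polynomial $\chi_0-a$ is divisible by $\psi$, and the quotient has degree at most $(n-1)p-(p-1)(p-2)$. Expand the quotient in the basis $\zeta^c\psi^b$, $0\le c<p$, whose elements have the distinct degrees $c+bp$. Every term that occurs satisfies

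$$p(b+c)=(c+bp)+c(p-1)\le(n-1)p+(p-1)<np .$$

So $b+c\le n-1$. Hence there is a real form $Q$ of degree $n-1$ such that

$$f(x,y,w)=\det(xI-y\Lambda)+wQ(x,y,w)$$

satisfies $f(1,\zeta,\psi(\zeta))=\chi_0(\zeta)$. Small changes of $Q$ keep $f(1,\zeta,\psi)$ stable.

*Step 2: smoothness and real points.* The form $f$ has a real zero with $w\ne0$. If $\chi_0$ has a real zero $\zeta_0$, take $(1,\zeta_0,\psi(\zeta_0))$, noting that $|\zeta_0|>1$. If $\deg\chi_0<np$, take $(0,0,1)$, since $f(0,0,1)$ is the coefficient of $\zeta^{np}$ in $\chi_0$.

Change $Q$ slightly so that $f$ is negative at this point. Since $f(1,0,0)=1$, the curve $f=0$ then has a real point, and so do all nearby real curves.

For generic $Q$ the complex projective curve $f=0$ is smooth. Away from the finitely many base points $w=\det(xI-y\Lambda)=0$, this is Bertini's theorem. At those points $\partial f/\partial w=Q$ is generically nonzero. After a further small real change of $Q$, the curve is therefore smooth and has a real point. It then has infinitely many real points.

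*Step 3: a determinantal representation.* We use [14, Proposition 3.1], which holds over any field. It states that if a smooth plane curve $f=0$ of degree $n$ and genus $g$ carries a line bundle of degree $g-1$ with no nonzero sections, then $f$ is the determinant of an $n\times n$ matrix of linear forms.

Such a bundle exists over $\mathbf R$ by a standard argument. Start from the divisor $D=-P_0$, with $P_0$ real, so that $h^0(D)=0$. Let $\mathcal K$ be the canonical class. While $\deg D<g-1$, the Riemann–Roch theorem gives $h^0(\mathcal K-D)>0$. Add to $D$ a real point outside the finite base locus of $|\mathcal K-D|$. This lowers $h^0(\mathcal K-D)$ by one and so keeps $h^0(D)=0$. Continue until $\deg D=g-1$.

Since $f(1,0,0)=1$, we may normalize the representation to

$$f=\det(xI-y\tilde\Lambda+w\tilde G)$$

with real $\tilde\Lambda,\tilde G$. Setting $w=0$ shows that $\tilde\Lambda$ has the characteristic polynomial of $\Lambda$.

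Suppose $\tilde\Lambda$ had two independent eigenvectors for an eigenvalue $\lambda$. Then the adjugate of the matrix would vanish at $(\lambda,1,0)$, and the curve would be singular there. So $\tilde\Lambda$ is nonderogatory, and $\Lambda=T\tilde\Lambda T^{-1}$ for a real $T$. Take $G=T\tilde GT^{-1}$. ∎

### 5.3 Proof of Theorem 2

(a) Put $\lambda=e^{\mu h}$ and

$$q(z)=z^p\chi(1/z)=z^p-\lambda z^{p-1}+G\phi(z).$$

If all roots $z_l$ of $q$ lie in $|z|<1$, then $q(1)>0$ and

$$\frac{q'(1)}{q(1)}=\sum_l\operatorname{Re}\frac1{1-z_l}>\frac p2 .$$

These inequalities read $\lambda-1<pG<p-\lambda(p-2)$. They imply $\lambda<(p+1)/(p-1)$.

Conversely, suppose this bound holds. At $G=(\lambda-1)/p$ we have

$$q(z)=(z-1)\Big(z^{p-1}-G\sum_{l=0}^{p-2}(l+1)z^l\Big).$$

Since $Gp(p-1)/2<1$, the second factor has all its roots in $|z|<1$, and $q'(1)>0$. A small increase of $G$ moves the simple root at $1$ inside the disc.

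(b) If $r=0$, then $\Lambda=\Lambda_u$. If $r=1$, then $\Lambda$ has one further eigenvalue, which is positive and can be assigned freely by $L$. In both cases $\det(I+\Lambda_u)\le\det(I+\Lambda)$, so Lemma 1 gives necessity.

For sufficiency, take the further eigenvalue, if present, very small. Then $\Lambda$ is nonderogatory, $1\notin\operatorname{spec}\Lambda$, and $0<\det(I+\Lambda)<4^n$. Choose $\rho\in(-1,1)$ with $(1+\rho)^{2n}=\det(I+\Lambda)$, and apply Lemma 2 to $\chi_0=(1-\rho\zeta)^{2n}$. ∎

### 5.4 Proof of Theorem 3

Write $a(\zeta)=\det(I-\zeta\Lambda)$.

(a) If $\chi=\prod_{l=1}^{np}(1-z_l\zeta)$ is stable, then by (4) the points $z_l$ with unit weights satisfy (5).

(b) We construct the polynomial $\chi_0$ required by Lemma 2. Take a family satisfying (5) with total weight less than $p\nu+1$, and put $q_l(\zeta)=(1-z_l\zeta)(1-\bar z_l\zeta)$. Averaging the constraints at $\omega$ and $\bar\omega$ gives

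$$\sum_l\frac{\theta_l}2\log|q_l(\omega)|\ge\log|a(\omega)| .$$

There are at most $\lfloor p/2\rfloor$ distinct inequalities here. Minimize the total weight subject to them, with the points fixed, and take a basic optimal solution. At most $\lfloor p/2\rfloor$ weights are then nonzero.

Let $b=\prod_lq_l^{\lfloor\theta_l/2\rfloor}$. This polynomial is stable and has degree less than $p\nu+1$. Since $|q_l(\omega)|\le4$, rounding down loses a factor of at most $4^{p/2}$, so $|a(\omega)|\le2^p|b(\omega)|$. We can thus write

$$\frac{a(\omega)}{b(\omega)}=t_\omega^{\,p}\,e^{\mathrm i\vartheta_\omega},\qquad0<t_\omega\le2,\quad|\vartheta_\omega|\le\pi,$$

with $t_{\bar\omega}=t_\omega$ and $\vartheta_{\bar\omega}=-\vartheta_\omega$. At $\omega=-1$ this uses $a(-1)>0$, which holds by (E1).

To correct the moduli, put $t_1=1$ and

$$c_1(\zeta)=(1-\zeta^p)\Big(1+\frac1p\sum_{\omega^p=1}t_\omega\frac{\bar\omega\zeta}{1-\bar\omega\zeta}\Big).$$

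This is a real polynomial of degree at most $p$, with $c_1(0)=1$ and $c_1(\omega)=t_\omega>0$ at every $p$-th root of unity. For $|u|\le1$, $u\ne1$, we have $\operatorname{Re}\frac u{1-u}\ge-\frac12$. Since $\sum t_\omega\le2p-1$, the second factor has positive real part at all other points of the closed disc. So $c_1$ is stable.

To correct the phases, let $c_2(\zeta)=1+\sum_{l=1}^p\kappa_l\zeta^l$ be the polynomial with $c_2(1)=1$ and $c_2(\omega)=e^{\mathrm i\vartheta_\omega/(3p)}$ on $\Omega$. It is real. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_l|\kappa_l|\le\sqrt p\,\frac{\pi}{3p}<1 .$$

So $c_2$ is stable.

The stable polynomial $\chi_0=b\,c_1^p\,c_2^{3p}$ agrees with $a$ on $\Omega$. Its degree satisfies

$$\deg\chi_0<p\nu+1+4p^2\le np-p^2+1\le np-(p-1)(p-2).$$

Also $n\ge5p$. Lemma 2 now shows that the node tolerates $h$.

For (6), it suffices to show that $\nu\le\mathcal H+n/p$. If $|\lambda|>1$, then $|1-\omega\lambda|=|\lambda|\,|1-\omega/\bar\lambda|$. Give unit weight to the stable eigenvalues of $\Lambda$ and to the reflections $1/\bar\lambda$ of the unstable ones. This leaves a deficit of $\mathcal H\log2$ in every constraint.

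For $0<\beta<1$, the $p$ roots of $z^p=-\beta$ satisfy $\prod_z(1-\omega z)=1+\beta$. Giving each of them the weight $\mathcal H/\log_2(1+\beta)$ covers the deficit. Letting $\beta\to1$ yields $p\nu\le n+p\mathcal H$.

(c) Put $s=s_p$, $\omega_1=e^{2\pi\mathrm i/p}$ and

$$W(z)=|\phi(z)|\,\big|(z-\omega_1)(z-\bar\omega_1)\big|^{s/2}.$$

This is a product of positive powers of $|1-\omega z|$, $\omega\in\Omega$. If $\chi=\prod_{l=1}^{np}(1-z_l\zeta)$ is stable, then (4) gives

$$\prod_{\lambda\in\operatorname{spec}\Lambda}W(\lambda)=\prod_{l=1}^{np}W(z_l).\tag{11}$$

We first bound the right side. For $|z|=1$, put $x=|z-1|$ and $\delta=2\sin(\pi/p)$. Then

$$|(z-\omega_1)(z-\bar\omega_1)|=|x^2-\delta^2|,\qquad|\phi(z)|\le\min(p,2/x).$$

If $x\ge\delta$, then $W\le2x^{s-1}\le2^s$. If $x\le\delta$, then $W\le p\delta^s=2^s$. Since $\log W$ is subharmonic, $W\le2^s$ on the whole closed disc.

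For the left side, let $\lambda\in\operatorname{spec}\Lambda$ and $R=\max(1,|\lambda|)$. We claim that

$$|\phi(\lambda)|\ge R^{p-1}/4,\qquad|\lambda-\omega_1^{\pm1}|\ge R/(2p).$$

If $\lambda>0$, this follows from $\phi(\lambda)\ge R^{p-1}$ and $|\lambda-\omega_1^{\pm1}|\ge R\sin(2\pi/p)$. Otherwise the hypothesis gives $|\lambda^p-1|\ge R^p/2$. The claim then follows from $|\lambda-1|\le2R$ and $|\lambda^p-1|\le pR^{p-1}|\lambda-\omega_1^{\pm1}|$.

Since $s\ge1$, we obtain $W(\lambda)\ge R^p(8p)^{-s}$. Taking logarithms in (11) gives

$$p\mathcal H-ns\log_2(8p)\le snp ,$$

which is (7). ∎

### 5.5 Proof of Theorem 4

Suppose $v\ne0$ lies in the intersection in (8). Then $e_j(t)=e^{At}v$, with zero auxiliary part, solves the error equations of the nodes $j\preceq i$ for all gains. This solution grows, which proves necessity.

Now assume (8) and fix $h$. We stabilize a discrete-time model and then realize it in the form (1).

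*Step 1: the model.* Choose $A_i=A-L_i^0C_i$ to be Hurwitz on $\mathbf R^n/\mathcal U_i$. On $\mathcal U_i$ it agrees with $A$. Let $\sigma_{ij}(k)$ be $1$ if $j_i(k)=j$ and $0$ otherwise. Consider

$$
\begin{aligned}
e_i(k+1)&=e^{A_ih}e_i(k)+u_i(k),\\
\eta_i(k+1)&=F_i\eta_i(k)+E_is_i(k),\qquad u_i=M_i\eta_i+J_is_i ,
\end{aligned}\tag{12}
$$

where $s_i$ consists of $\phi_{p_i}d_i$ and the signals $\phi_{p_i}(\sigma_{ij}\eta_j)$, $j\in\mathcal V_i$. All matrices are constant.

We will choose $u_i\in\mathcal U_i$. Then $e_i$ modulo $\mathcal U_i$ decays autonomously. The system is also block triangular with respect to the strongly connected components. So it suffices to stabilize one component $S$, with $e_i\in\mathcal U_i$ for $i\in S$ and all signals outside $S$ equal to zero.

*Step 2: passing signals along links.* Call a nonzero real polynomial *neutral* if all its zeros lie on the unit circle or at $0$. Call a signal $v$ *known at $i$* if, for some neutral $g$, node $i$ can produce $g(\zeta)v$ by a constant finite impulse response filter from $s_i$ and $u_i$. The output must be correct after finitely many steps, for all initial states and however the inputs $u_l$ are generated. We may add shift registers to the states $\eta_l$ for this purpose.

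The signals $d_i$ and $u_i$ are known at $i$. Sums, delays and constant matrix multiples of known signals are known. We also have the following rule.

> If $v$ is known at $j\in\mathcal V_i$ and $c(k)$ is a $p_i$-periodic scalar sequence, then $cv$ is known at $i$, through a filter driven by $s_i$ alone.

To prove it, write $p=p_i$ and replace $g$ by its neutral multiple $\prod_{\omega^p=1}g(\omega\zeta)$. This is a polynomial in $\zeta^p$, so it commutes with multiplication by $c$. Write

$$c(k)=\sum_{b=0}^{p-1}c_b\,\sigma_{ij}(k-b).$$

Node $j$ keeps the signals $\zeta^{p-b}gv$, $0\le b<p$, in its state. This is possible because each is delayed by at least one step. Node $i$ then forms

$$\sum_{b=0}^{p-1}c_b\,\zeta^b\phi_p\big(\sigma_{ij}\,\zeta^{p-b}gv\big)=\zeta^p\phi_p\,g\,(cv).$$

The polynomial $\zeta^p\phi_pg$ is neutral, which proves the rule.

*Step 3: each $e_i$ is known at $i$.* Suppose first that $S=\{i\}$. Then either $d_i=-e_i$, or $p_i=0$ and $\mathcal U_i=\{0\}$. In both cases the claim is immediate.

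Let $|S|\ge2$. For $l\in S$ and $j\in\mathcal V_l$, propagating the most recent sample gives

$$(e_j-e_l)(k)=\sum_{b=0}^{p_l-1}\sigma_{lj}(k-b)\Big[e^{Abh}d_l(k-b)+\sum_{q=1}^{b}e^{A(q-1)h}(u_j-u_l)(k-q)\Big].$$

Each nonzero term is a $p_l$-periodic sequence times a signal known at some node of $S$. Send that signal to $i$ along a walk in $S$ that contains an edge into $l$. Apply the rule with the required sequence at one such edge, and with $c=1$ at all other steps. This shows that all the differences $e_j-e_l$ are known at $i$.

These differences determine $(e_l)_{l\in S}$ linearly. Indeed, if they vanish, all the $e_l$ equal one vector of $\bigcap_{l\in S}\mathcal U_l$. This vector is zero if an edge enters $S$ from outside, and is zero by (8) otherwise.

Thus node $i$ can produce $g(\zeta)e_i$, for a neutral $g$, by a filter with values in $\mathcal U_i$ that is driven by $s_i$ alone. The degree of $g$ and the number of registers used are bounded in terms of $n$ and $\mathcal G$.

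*Step 4: local feedback.* If $\mathcal U_i=\{0\}$, take $u_i=0$. Otherwise let $X=e^{Ah}|_{\mathcal U_i}$, $d=\dim\mathcal U_i$ and $a(\zeta)=\det(I-\zeta X)$. The polynomials $a$ and $\zeta g$ are coprime, so

$$\alpha a+\beta\zeta g=1$$

for real polynomials with $\deg\alpha\le\deg g$ and $\deg\beta<d$.

The only possible zeros of $\zeta g$ in $[-1,0]$ are the endpoints. At such a zero, $\alpha=1/a>0$ by (E1). Replace $(\alpha,\beta)$ by $(\alpha+T\zeta^2g^2,\ \beta-T\zeta ga)$ with $T$ large. The identity is preserved, and now $\alpha>0$ on $[-1,0]$.

Since $\alpha(0)=1$, we can define $u_i$ by the recursion

$$\alpha(\zeta)\operatorname{adj}(I-\zeta X)\,u_i=-\beta(\zeta)\,g(\zeta)e_i .\tag{13}$$

Together with $(I-\zeta X)e_i=\zeta u_i$, it gives $e_i=(\alpha a+\beta\zeta g)e_i=0$ after finitely many steps. Then the inputs $u_l$ and all registers also vanish after finitely many steps. Hence the periodic system (12) is exponentially stable. The dimensions of the $\eta_i$ are bounded in terms of $n$ and $\mathcal G$.

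*Step 5: realization.* The only feedback inside the compensator of node $i$ is (13). So $\det(I-\zeta F_i)$ equals $\alpha^da^{d-1}$, or $1$ if $\mathcal U_i=\{0\}$. By Step 4 and (E1), every eigenvalue of $F_i$ in $(-\infty,-1]$ has even multiplicity.

A small perturbation of the real Schur form of $F_i$ turns these eigenvalues into nonreal pairs. A further small perturbation makes the spectrum simple and disjoint from $\{0,1\}\cup\operatorname{spec}e^{A_ih}$. Both preserve the stability of (12).

By (E2), after appending decoupled stable modes we may assume that $F_i=e^{F_{c,i}h}$ with $F_{c,i}$ real, and that the spectrum still avoids this set. We may also fix the size $m_i$ of $F_i$ in terms of $n$ and $\mathcal G$.

Since the two diagonal spectra are disjoint, there is a block upper triangular $T_i$ with identity diagonal blocks such that

$$\begin{bmatrix}e^{A_ih}&M_i\\0&F_i\end{bmatrix}=e^{\hat A_ih},\qquad\hat A_i=T_i(A_i\oplus F_{c,i})T_i^{-1}=\begin{bmatrix}A_i&*\\0&F_{c,i}\end{bmatrix}.$$

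Take $m=\sum_im_i$ and assign one block of auxiliary coordinates to each node. The auxiliary state is measured, so the filter gain of node $i$ can assign the auxiliary columns of its error matrix freely. Choose that matrix to be $\hat A_i$ on the plant coordinates and the node's own block, and $-I$ on the other blocks. Then $1\notin\operatorname{spec}\Lambda_i$, so $G_i$ is free.

Set the rows of $G_i$ for the other blocks to zero. Those blocks decay autonomously and may be set to zero in the stability analysis. Denote the error in node $j$'s own block by $\eta_j$. For $j\in\mathcal V_i$, block $j$ of the coupling signal at node $i$ is then $\phi_{p_i}(\sigma_{ij}\eta_j)$.

The coupling signal therefore contains all of $s_i$. Choosing the remaining rows of $G_i$ to apply $J_i$ and $E_i$ to $s_i$ reproduces (12). Hence $h$ is admissible. ∎

## References

[1] V. Ugrinovskii and E. Fridman. A Round-Robin protocol for distributed estimation with $H_\infty$ consensus. arXiv:1401.1545, 2014.

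[2] V. Ugrinovskii and E. Fridman. A Round-Robin type protocol for distributed estimation with $H_\infty$ consensus. *Systems & Control Letters*, 69, 2014. Equation numbers refer to arXiv:1405.1879.

[3] V. Ugrinovskii. Distributed robust filtering with $H_\infty$ consensus of estimates. *Automatica*, 47:1–13, 2011.

[4] K. Liu, E. Fridman and L. Hetel. Stability and $L_2$-gain analysis of networked control systems under Round-Robin scheduling: a time-delay approach. *Systems & Control Letters*, 61:666–675, 2012.

[5] S. Wang, Y.-J. Pan and M. Guay. Distributed state estimation for linear time-invariant systems with aperiodic sampled measurement. arXiv:2211.05223.

[6] S. Wang, Z. Shu and T. Chen. Distributed time- and event-triggered observers for linear systems: non-pathological sampling and inter-event dynamics. arXiv:2105.02200.

[7] R. Bertollo, P. Millán, L. Orihuela, A. Seuret and L. Zaccarian. Distributed hybrid observer with prescribed convergence rate for a linear plant using multi-hop decomposition. arXiv:2203.10817.

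[8] A. Mitra and S. Sundaram. Distributed observers for LTI systems. *IEEE Trans. Automatic Control*, 63, 2018.

[9] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control and Optimization*, 43:413–436, 2004.

[10] S. Park and N. C. Martins. Design of distributed LTI observers for state omniscience. *IEEE Trans. Automatic Control*, 62, 2017.

[11] L. Wang and A. S. Morse. A distributed observer for a time-invariant linear system. *IEEE Trans. Automatic Control*, 63, 2018.

[12] T. Ushio. Limitation of delayed feedback control in nonlinear discrete-time systems. *IEEE Trans. Circuits and Systems I*, 43:815–816, 1996.

[13] F. M. Brasch and J. B. Pearson. Pole placement using dynamic compensators. *IEEE Trans. Automatic Control*, 15:34–43, 1970.

[14] A. Beauville. Determinantal hypersurfaces. *Michigan Mathematical Journal*, 48:39–64, 2000.
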